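# Ancillary control for unknown symmetric couplings: the exponents 3/4 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested distributed MPC reserves a fraction of each subsystem's constraints for an ancillary law that is designed from the set of coupling disturbances. We determine how much larger this fraction must be if the law is chosen without that set. We consider controllable linear subsystems, and origin-symmetric convex disturbance sets in a known subspace of dimension $p$. One choice of feedback matrices is within a factor $p^{3/4}$ of the optimized robust control invariant design for all such sets at once. An example with box constraints shows that every linear time-invariant law can be forced to lose $p^{3/4}/2$. In terms of the state dimension $n$, the worst linear loss is of order $\sqrt n$, up to logarithms of the design horizon. For nonlinear laws with memory, the worst loss has exact order $\sqrt p$; the example for this has exponentially many states. The upper bounds are existence results, with no claim of efficient computation.

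## 1. Introduction

Tube-based model predictive control (MPC) divides the constraints of a system between a nominal optimizer and an ancillary feedback law (Mayne et al., 2005). In a network of dynamically coupled subsystems, the ancillary law absorbs the interactions that the optimizer has not predicted. Its design therefore depends on the neighbours, and may have to be repeated when they change (Riverso et al., 2014).

Baldivieso Monasterios et al. (2016) reduce this dependence with a nested scheme. Two predictive controllers work with scalar multiples of the constraint sets, and a third term rejects the remaining, unplanned disturbance. This term comes from the linear program (LP) of Raković et al. (2007) for robust control invariant (RCI) sets. The unplanned disturbance set is not available when the design begins, because it depends on the scalings that the neighbours will select. The authors observe that matrices computed for the full coupling set also generate RCI sets for its Minkowski summands. They do not ask how well one choice of matrices can serve many disturbance sets, or whether the law needs the coupling set at all. These questions are the subject of this paper.

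Related questions have been studied with other benchmarks. Gao et al. (2023) learn a homothetic estimate of an unknown disturbance set, keeping the ancillary gain fixed. Goel and Hassibi (2021) and Liu and Seiler (2025) compare a causal controller with a better informed one, but in quadratic cost. Closest in spirit are the online and universal set cover problems (Alon et al., 2009; Jia et al., 2005); the latter has a square-root law, up to a logarithm, in the number of elements. Kesselheim et al. (2024) seek online guarantees that depend only on dimension, for monotone norms. In these problems the coordinates are fixed, whereas disturbance sets may have any shape and orientation. An Auerbach basis gives a linear law that loses a factor $p$, the dimension of the coupling. We know of no earlier sublinear bound in this setting.

In this paper, we find the worst-case loss for origin-symmetric disturbance sets. For linear time-invariant laws, and so for any reuse of the LP's matrices, it is $p^{3/4}$ up to a constant. The matching example has $O(p^{3/2})$ states, and a second upper bound shows that this number is necessary up to logarithms of the horizon. For arbitrary causal laws, the loss is $\sqrt p$ up to a constant, and it is achieved by nesting further controllers on-line. Both lower bounds use only summands of a known coupling set, and hold however weak the coupling is.

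Section 2 states the problem. The nested law is constructed in Section 3 and analysed in Section 4. Section 5 treats linear laws, and Section 6 gives the examples.

*Notation:* A *C-set* is compact, convex and contains the origin; a *PC-set* has the origin in its interior. A set $V$ is *symmetric* if $V=-V$. The Minkowski sum is $\oplus$, the support function is $\sigma_V(y)=\max_{v\in V}y^\top v$, and the polar is $V^\circ=\{y:\sigma_V(y)\le1\}$. The Euclidean norm is $|\cdot|$, with unit ball $\mathbb B$. Standard basis vectors are $\mathbf e_i$, expectation is $\mathbf E$, and $[d]=\{1,\dots,d\}$.

## 2. Problem Statement

We fix one subsystem $i$ and drop its index where possible. Its unplanned error $e\in\mathbb R^n$ and ancillary input $f\in\mathbb R^m$ satisfy
$$e^+=Ae+Bf+w,\qquad e(0)=0. \tag{1}$$
In the nested scheme, the law is designed for $w$ in a set of the form
$$\bigoplus_{j\in\mathcal N_i}\big(\lambda_j^xA_{ij}\mathbb X_j\oplus\lambda_j^uB_{ij}\mathbb U_j\big). \tag{2}$$
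Here $\mathcal N_i$ is the set of neighbours, $A_{ij}$ and $B_{ij}$ are coupling matrices, and $\lambda^x_j,\lambda^u_j\in[0,1)$ are the fractions of its constraint sets $\mathbb X_j,\mathbb U_j$ that neighbour $j$ reserves for errors.

**Assumption 1.** The pair $(A,B)$ is controllable, and the local constraint sets $\mathbb X$ and $\mathbb U$ are PC-sets. We write $\mathbb Z=\mathbb X\times\mathbb U$.

**Assumption 2.** A subspace $\mathbb S\subseteq\mathbb R^n$ of dimension $p\ge1$ is known. The disturbance set $\mathbb W$ is an unknown symmetric C-set in $\mathbb S$. Such sets are called *admissible*.

The set (2) is symmetric whenever the neighbours' constraints are. The choice $\mathbb S=\mathbb R^n$ is allowed.

**Definition 3 (Law and level).** A *law* $\pi$ sets $f(0)=0$ and $f(k)=\pi_k(w(0),\dots,w(k-1))$. Its *level* $\eta(\pi,\mathbb W)$ is the least $\eta\in[0,\infty]$ such that $(e(k),f(k))\in\eta\mathbb Z$ for all $k$ and all disturbance sequences in $\mathbb W$. The optimal level is $\eta_*(\mathbb W)=\inf_\pi\eta(\pi,\mathbb W)$.

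Past disturbances can be recovered from (1), so laws are state feedbacks with memory. The level is the fraction of the constraints that must be withheld from the predictive controllers.

A law is *linear* if $f(k)=\sum_{l=0}^{k-1}M_lw(k-1-l)$ for some matrices $M_l$. This includes every linear time-invariant controller, static or dynamic. We identify a linear law with its *response* $\Phi$, given by
$$\Phi_l=\begin{bmatrix}D_l\\ M_l\end{bmatrix},\qquad D_0=I,\qquad D_{l+1}=AD_l+BM_l .$$
Its level is
$$\eta(\Phi,\mathbb W)=\sup_{c\in\mathbb Z^\circ}\sum_{l\ge0}\sigma_{\mathbb W}(\Phi_l^\top c). \tag{3}$$

For $h\ge n$, let $\mathbb M_h$ be the set of responses with $\Phi_l=0$ for $l\ge h$. It is nonempty by controllability. For $\Phi\in\mathbb M_h$, the level is the least $\eta$ with $\bigoplus_lD_l\mathbb W\subseteq\eta\mathbb X$ and $\bigoplus_lM_l\mathbb W\subseteq\eta\mathbb U$. These two sums are the RCI set and control set of Raković et al. (2007). The value of their design for a *known* set is therefore
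$$\eta_h(\mathbb W)=\inf_{\Phi\in\mathbb M_h}\eta(\Phi,\mathbb W)\ \ge\ \eta_*(\mathbb W).$$

The objective is to find one law whose level is within a small factor of $\eta_h(\mathbb W)$ for every admissible $\mathbb W$.

**Remark 4.** The LP is usually posed with a weighted sum of separate state and input scalings. If the weights are positive and are absorbed into $\mathbb X$ and $\mathbb U$, that sum lies between the level and twice the level. Also, if $\mathbb X$ and $\mathbb U$ are symmetric, our upper bounds extend to all C-sets in $\mathbb S$ with an extra factor of two, by applying them to $\mathbb W\oplus(-\mathbb W)$.

## 3. Nested ancillary control

The nonlinear law is a sum of *layers*, each of which is a nearly optimal law for its own disturbance set. A layer is added when a disturbance cannot be shared among the existing ones.

The optimal level is monotone and positively homogeneous. It is also subadditive:
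$$\eta_*(V\oplus V')\le\eta_*(V)+\eta_*(V'). \tag{4}$$
To see this, split each disturbance into a part in $V$ and a part in $V'$, and add the inputs of the two laws. Since $\eta_*$ is finite on the unit ball of $\mathbb S$, (4) makes it continuous in the Hausdorff metric. Finally, $e(1)=w(0)$ gives $V\subseteq\eta_*(V)\mathbb X$.

### 3.1 Layer selection problem

Identify $\mathbb S$ with $\mathbb R^p$. We measure an admissible set by its largest inscribed ellipsoid:
$$\Psi(V)=\max\{\ln\det T:\ T=T^\top\succeq0,\ T\mathbb B\subseteq V\}\in[-\infty,\infty).$$
Let $\mathbb K$ be the sum of the current layers, $\mathbb O$ a set of observed disturbances, and $b>0$ a budget. The problem $\mathbb P(\mathbb K,\mathbb O,b)$ is
$$\max_V\ \Psi(\mathbb K\oplus V)$$
subject to
$$V\text{ admissible},\qquad\mathbb O\subseteq V,\qquad\eta_*(V)\le b .$$
Thus a new layer must contain what has been observed, and uses the rest of its budget to enlarge the total.

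### 3.2 Control algorithm

**Algorithm 5 (Nested ancillary law).**

**Initial data:** $A$, $B$, $\mathbb X$, $\mathbb U$, $\mathbb S$; no layers.

**Online routine**, at time $k+1$:

1. Recover $w(k)$ and set $\mathbb O=\operatorname{conv}\{\pm w(0),\dots,\pm w(k)\}$. If $\mathbb O=\{0\}$, apply $f=0$ and skip the remaining steps.
2. Let $b$ be the least integer power of two (negative exponents allowed) that strictly exceeds $\eta_*(\mathbb O)$. If this value is new, retire all layers and set $\mathbb K=\{0\}$.
3. If $w(k)\notin\mathbb K$, let $V$ solve $\mathbb P(\mathbb K,\mathbb O,b)$, and replace $\mathbb K$ by $\mathbb K\oplus V$. Open a layer for $V$: a copy of (1), at rest at time $k$, under a law whose level on $V$ is at most $25b/24$.
4. Write $w(k)$ as a sum of one element from the set of each active layer, and give each layer its share as its disturbance. Retired layers keep running with zero disturbance.
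5. Apply the sum of the inputs of all layers.

## 4. Recursive feasibility and constraint satisfaction

We first check that the algorithm can always be carried out, and then bound the number of layers.

**Proposition 6 (Recursive feasibility).** *Suppose Assumptions 1 and 2 hold. The problem in Step 3 always has a solution with finite value, and the decomposition in Step 4 always exists.*

*Proof.* The feasible family is closed, and its members lie in $b\mathbb X$. It is therefore compact, by Blaschke's selection theorem. Since $\eta_*(\mathbb O)<b$, it contains $\mathbb O\oplus\varepsilon\mathbb B$ for small $\varepsilon>0$, where the objective is finite. The objective is upper semicontinuous, so its maximum is attained. After Step 3 we have $w(k)\in\mathbb K$, because any new set $V$ contains $w(k)$. ∎

We use the theorem of John (1948) in the following form. If $\mathbb B$ is the ellipsoid of largest volume in a symmetric PC-set $L$, then there are unit vectors $y_r$ and weights $\omega_r>0$ with $\sigma_L(y_r)=1$ and $\sum_r\omega_ry_ry_r^\top=I$. The role of $\Psi$ below is modelled on barriers whose parameter is of the order of the dimension, as in Lee and Sidford (2014).

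**Proposition 7 (Number of layers).** *Under Assumptions 1 and 2, at most $4\sqrt p+2$ layers are opened with any one budget.*

*Proof.* Let $V_1,\dots,V_J$ be the first $J$ sets selected with budget $b$. Put $\mathbb K_0=\{0\}$ and $\mathbb K_j=\mathbb K_{j-1}\oplus V_j$. For $j\ge2$, the gain $\Delta_j=\Psi(\mathbb K_j)-\Psi(\mathbb K_{j-1})$ is finite and non-negative.

For $1\le j<J$, define
$$\bar V=\tfrac12(V_j\oplus V_{j+1}),\qquad L=\mathbb K_{j-1}\oplus\bar V=\tfrac12(\mathbb K_{j-1}\oplus\mathbb K_{j+1}).$$
The set $\mathbb O$ only grows, so by (4) the set $\bar V$ was feasible when $V_j$ was selected. Hence
$$\Psi(L)\le\Psi(\mathbb K_j). \tag{5}$$

*The gains become small.* The function $\exp(\Psi/p)$ is concave under Minkowski averaging. This follows from $(T+T')\mathbb B\subseteq T\mathbb B\oplus T'\mathbb B$ and the concavity of $\det^{1/p}$ on positive semidefinite matrices. By (5), the sequence $\exp(\Psi(\mathbb K_j)/p)$ is concave, and it starts at zero. Its ratio to $j$ is therefore non-increasing, which gives
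$$\Delta_{j+1}\le p\ln(1+1/j)\le p/j. \tag{6}$$

*The gains also fall by a fixed amount.* Let $2\le j<J$. Choose coordinates in which $\mathbb B$ is the largest ellipsoid in $L$. This leaves differences of $\Psi$ unchanged and makes $\Psi(L)=0$. Take $y_r,\omega_r$ from John's theorem.

If $T\succ0$ and $T\mathbb B\subseteq V$, Jensen's inequality gives
$$\ln\sigma_V(y_r)\ge\ln(y_r^\top Ty_r)\ge y_r^\top(\ln T)y_r .$$
Summing with weights $\omega_r$ shows that $\Psi(V)\le\sum_r\omega_r\ln\sigma_V(y_r)$. Put $a_r=\sigma_{\bar V}(y_r)$, so that $\sigma_{\mathbb K_{j\pm1}}(y_r)=1\pm a_r$. For every $v\in\bar V$ we have $a_r\ge|y_r^\top v|$, and so
$$\Psi(\mathbb K_{j-1})+\Psi(\mathbb K_{j+1})-2\Psi(L)\le\sum_r\omega_r\ln(1-a_r^2)\le-\sum_r\omega_ra_r^2\le-|v|^2 .$$

The disturbance that caused $V_j$ to be selected lies in $\bar V$ but not in $\mathbb K_{j-1}$. Thus some unit vector $y$ has $\sigma_{\bar V}(y)>\sigma_{\mathbb K_{j-1}}(y)$. These two numbers sum to $\sigma_L(y)\ge1$, so $\bar V$ contains a point with $|v|>1/2$. Together with (5), this yields
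$$\Delta_{j+1}\le\Delta_j-\tfrac14. \tag{7}$$

Now take $j=\lceil2\sqrt p\rceil$. If $J\le j$, there is nothing to prove. Otherwise (6) and (7) give $0\le\Delta_J\le p/j-(J-j-1)/4$. Hence $J\le j+1+4p/j\le4\sqrt p+2$. ∎

**Theorem 8 (Nonlinear laws).** *Under Assumptions 1 and 2, the law $\pi$ of Algorithm 5 satisfies*
$$\eta(\pi,\mathbb W)\le25\sqrt p\;\eta_*(\mathbb W)$$
*for every admissible $\mathbb W$.*

*Proof.* If the disturbances lie in $\mathbb W$, then $\mathbb O\subseteq\mathbb W$. The budgets used are distinct powers of two, each at most $2\eta_*(\mathbb W)$, so their sum is at most $4\eta_*(\mathbb W)$. By linearity of (1), the pair $(e,f)$ is the sum of the corresponding pairs of the layers. Each budget $b$ contributes at most $6\sqrt p$ layers, each confined to $(25b/24)\mathbb Z$. Adding these gives the claim. ∎

## 5. Selection of the feedback matrices

We now ask for a single response, fixed off-line, that generates a good RCI set for every disturbance set.

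### 5.1 Design in terms of the coupling dimension

The design splits each disturbance linearly and sends the parts to responses that are optimal for different sets. The next result bounds the cost of the splitting. Its proof uses trace duality and an eigenvalue estimate, a standard pairing in the theory of operator ideals (König, 1986).

**Proposition 9 (Splitting of the identity).** *Let $\mathbb W_1,\dots,\mathbb W_q$ be symmetric PC-sets in $\mathbb R^p$, and let $\|T\|_{ij}=\min\{t\ge0:T\mathbb W_i\subseteq t\mathbb W_j\}$. There are matrices $T_1,\dots,T_q$ with*
$$\sum_jT_j=I,\qquad\sum_j\|T_j\|_{ij}\le p^{3/4}\quad\text{for every }i.$$

*Proof.* Minimize $\max_i\sum_j\|T_j\|_{ij}$ subject to $\sum_jT_j=I$. The objective is convex and coercive, so the minimum $\gamma$ is attained. Note that
$$\|T\|_{ij}=\max\{\operatorname{tr}(wy^\top T):w\in\mathbb W_i,\ y\in\mathbb W_j^\circ\}.$$
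The subgradient optimality conditions provide a probability vector $\mu$, supported on the maximizing indices $i$, and finite convex combinations
$$G_{ij}=\sum_r\lambda_{ijr}w_{ijr}y_{ijr}^\top,\qquad w_{ijr}\in\mathbb W_i,\quad y_{ijr}\in\mathbb W_j^\circ .$$
They satisfy $\operatorname{tr}(G_{ij}T_j)=\|T_j\|_{ij}$, and the matrix
$$G=\sum_i\mu_iG_{ij} \tag{8}$$
is the same for every $j$. Therefore $\gamma=\sum_j\operatorname{tr}(GT_j)=\operatorname{tr}G$.

For a triple $a=(i,j,r)$, write $i(a)=i$, $j(a)=j$ and $g_a=\mu_i\mu_j\lambda_a$. Keep only the triples with $g_a>0$. These numbers sum to one. Define a matrix indexed by the retained triples:
$$N_{ab}=\begin{cases}\mu_{i(a)}\lambda_a\,y_a^\top w_b,&j(a)=i(b),\\0,&\text{otherwise.}\end{cases}$$
Using (8) with $j=i(b)$ gives $Gw_b=\sum_aN_{ab}w_a$. So the restriction of $G$ to the span of the $w_a$ is a quotient of $N$, and this span contains the range of $G$. Every non-zero eigenvalue of $G$ is thus an eigenvalue of $N$, with at least the same algebraic multiplicity.

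When $j(a)=i(b)$, symmetry gives $|y_a^\top w_b|\le1$. Consequently
$$|(N^2)_{ac}|\le\mu_{i(a)}\lambda_a\sum_{b:\ i(b)=j(a),\ j(b)=i(c)}\mu_{i(b)}\lambda_b=g_a .$$
The matrix with entries $g_a^{-1/2}(N^2)_{ac}\,g_c^{1/2}$ is similar to $N^2$. Its entries are bounded by $\sqrt{g_ag_c}$, so its Frobenius norm is at most one. By Schur's inequality, the eigenvalues $\chi_1,\dots,\chi_p$ of $G$ satisfy $\sum_k|\chi_k|^4\le1$. Hölder's inequality now gives $\gamma\le\sum_k|\chi_k|\le p^{3/4}$. ∎

**Theorem 10 (Linear laws, coupling dimension).** *Suppose Assumptions 1 and 2 hold and $h\ge n$. There is a response $\Phi\in\mathbb M_h$ such that*
$$\eta(\Phi,\mathbb W)\le p^{3/4}\,\eta_h(\mathbb W) \tag{9}$$
*for every admissible $\mathbb W$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbb S$, and fix $\Phi^0\in\mathbb M_h$. The action of a response on $\mathbb S^\perp$ does not affect its level, so we consider only responses that agree there with $\Phi^0$. Among these, the sublevel sets of $\eta(\cdot,\mathbb W)$ are compact whenever $\mathbb W$ spans $\mathbb S$.

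Take finitely many admissible sets $\mathbb W_j$, each spanning $\mathbb S$. Scale them so that $\eta_h(\mathbb W_j)=1$, and let $\Phi^j$ be optimal for $\mathbb W_j$. With $T_j$ from Proposition 9, put
$$\Phi_l=\sum_j\Phi_l^jT_j\Pi+\Phi_l^0(I-\Pi).$$
Since $\sum_jT_j=I$, this is a response in $\mathbb M_h$. For each $i$,
$$\bigoplus_l\Phi_l\mathbb W_i\subseteq\bigoplus_j\|T_j\|_{ij}\bigoplus_l\Phi^j_l\mathbb W_j\subseteq p^{3/4}\mathbb Z .$$
By the finite intersection property, one response satisfies (9) for all admissible sets that span $\mathbb S$.

For any other admissible $\mathbb W$, apply (9) to $\mathbb W\oplus\varepsilon\mathbb B$, with $\mathbb B$ the unit ball of $\mathbb S$. For every $\Phi'\in\mathbb M_h$ this gives $\eta(\Phi,\mathbb W)\le p^{3/4}(\eta(\Phi',\mathbb W)+\varepsilon\,\eta(\Phi',\mathbb B))$. Let $\varepsilon\to0$ and take the infimum over $\Phi'$. ∎

### 5.2 Design in terms of the state dimension

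Proposition 9 makes no use of time invariance. When $p$ is comparable with $n$, time invariance gives a better bound. We need a maximal inequality, whose proof uses the characteristic function of a contraction (Sz.-Nagy and Foias, 1970).

**Proposition 11.** *Let $F\in\mathbb R^{n\times n}$ have spectral radius less than one. Let $\zeta$ be a bounded random vector with $F^\top F+\mathbf E\zeta\zeta^\top=I$, and let $\zeta'$ be an independent copy. Put $\zeta_l=(F^\top)^l\zeta$ and $\zeta'_l=(F^\top)^l\zeta'$. Then*
$$\mathbf E\max_{0\le t<h}\ \sum_{l\ge0}(l+1)(\zeta_l^\top\zeta_t')^2\le4(2+\ln h)^2\,n .$$

*Proof.* Let $C=(I-F^\top F)^{1/2}$ and $C_*=(I-FF^\top)^{1/2}$. Since $FC=C_*F$, the matrix
$$\begin{bmatrix}F^\top&C\\C_*&-F\end{bmatrix}$$
is orthogonal. For $|z|=1$ and $u\in\mathbb C^n$, put $x=(I-zF^\top)^{-1}Cu$. The matrix maps $(zx,u)$ to $(x,zC_*x-Fu)$. Hence $|zC_*x-Fu|=|u|$, and
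$$\|C_*(I-zF^\top)^{-1}C\|\le2. \tag{10}$$

Define $\Theta_t(z)=\sum_{l\ge t}z^lC_*\zeta_l$, and define $\Theta'_t$ likewise from $\zeta'$. Since $\mathbf E\zeta'\zeta'^\top=C^2$, (10) gives $\mathbf E|v^*\Theta'_0(z)|^2\le4|v|^2$ for every fixed $v\in\mathbb C^n$ and $|z|=1$. Moreover,
$$\Theta_t'(z)=\Theta'_0(z)-\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\sum_{l=0}^{t-1}\mathrm e^{\mathrm il\phi}\Big)\Theta_0'(z\mathrm e^{-\mathrm i\phi})\,d\phi .$$
For all $t<h$, the sum in parentheses has modulus at most $\min\{h,\pi/|\phi|\}$, a function whose mean is $1+\ln h$. Minkowski's integral inequality therefore yields
$$\mathbf E\max_{t<h}|v^*\Theta'_t(z)|^2\le4(2+\ln h)^2|v|^2. \tag{11}$$

By telescoping,
$$\zeta_l^\top\zeta'_t=\sum_{s\ge0}(C_*\zeta_{l+s})^\top(C_*\zeta'_{t+s}).$$
For fixed $r$ and $t$, the numbers $\zeta_l^\top\zeta_t'$ with $l\ge r$ are thus Fourier coefficients of $\Theta'_t(z)^*\Theta_r(z)$, at the distinct frequencies $l-t$. The same telescoping shows that $|\Theta_r|^2$ has mean $|\zeta_r|^2$ on the unit circle. Apply Parseval's identity, and then (11) conditionally on $\zeta$ with $v=\Theta_r(z)$:
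$$\mathbf E\max_{t<h}\sum_{l\ge r}(\zeta_l^\top\zeta_t')^2\le4(2+\ln h)^2\,\mathbf E|\zeta_r|^2 .$$
Sum over $r\ge0$. Each index $l$ is counted $l+1$ times, and $\sum_r\mathbf E\zeta_r\zeta_r^\top=I$ has trace $n$. ∎

**Theorem 12 (Linear laws, state dimension).** *Suppose Assumption 1 holds and $h\ge n$. There are a horizon $h'\ge h$ and a response $\Phi\in\mathbb M_{h'}$ such that*
$$\eta(\Phi,\mathbb W)\le6(2+\ln h)^{3/2}\sqrt n\;\eta_h(\mathbb W)$$
*for every symmetric C-set $\mathbb W\subset\mathbb R^n$.*

*Proof.* Write $\Gamma=(2+\ln h)^{3/2}\sqrt n$.

*Reduction to finitely many sets.* By homogeneity, it suffices to obtain level at most $6\Gamma$ on the family of symmetric C-sets with $\eta_h<1$. All these sets lie in $\mathbb X$, so the family is totally bounded. Choose a ball $\mathbb W_0$ in the family, and members $\mathbb W_1,\dots,\mathbb W_q$ such that every member lies in some $\mathbb W_j\oplus0.05\,\mathbb W_0$. It is enough to obtain level at most $5.6\Gamma$ on $\mathbb W_0,\dots,\mathbb W_q$.

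We will find an absolutely summable response with level at most $5.5\Gamma$ on these sets. This suffices: its terms with $l\ge k$ can be replaced by $\tilde\Phi_{l-k}D_k$, for a fixed $\tilde\Phi\in\mathbb M_h$. The result lies in $\mathbb M_{k+h}$, and the increase in each level tends to zero as $k\to\infty$.

*Reduction to an average.* By (3) and the minimax theorem (Fan, 1953), it is enough to prove the following. For every distribution of a pair $(j,c)$ on the compact set $\{0,\dots,q\}\times\mathbb Z^\circ$,
$$\inf_\Phi\ \mathbf E\sum_l\sigma_{\mathbb W_j}(\Phi_l^\top c)\le2\mathrm e\,\Gamma<5.5\Gamma, \tag{12}$$
where $\Phi$ ranges over absolutely summable responses. The theorem applies because the expectation is convex in $\Phi$, and is affine and weakly continuous on the compact convex set of distributions. The integrand is non-negative. By mixing in an arbitrarily small amount of another distribution, we may therefore assume $\mathbf Ecc^\top\succ0$.

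*Choice of response.* Put $\rho=\exp(1/h)$. For each initial state, minimize $\sum_l\rho^{2l}\,\mathbf E(c^\top z_l)^2$ over undisturbed state–input trajectories $(z_l)$. This is a positive definite linear-quadratic problem for the controllable pair $(\rho A,\rho B)$. Its solution is a response $\Phi_l=\rho^{-l}\Phi_0F^l$, where $F$ has spectral radius less than one.

Choose state coordinates in which the optimal cost from $w$ is $|w|^2$, and put $\zeta=\Phi_0^\top c$. Then $F^\top F+\mathbf E\zeta\zeta^\top=I$ and $\Phi_l^\top c=\rho^{-l}\zeta_l$.

Choose $\Phi^j\in\mathbb M_h$ with level at most one on $\mathbb W_j$. The trajectory $(\Phi^j_t-\Phi_t)w$ starts from the zero state. By optimality, it is orthogonal to every optimal trajectory in the inner product defined by the cost. With $(c',\zeta')$ an independent copy of $(c,\zeta)$, and $\mathbf E'$ the expectation over that copy, this says
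$$w=\mathbf E'\sum_{t<h}\rho^t\,(c'^\top\Phi^j_tw)\,\zeta_t' .$$
For $w\in\mathbb W_j$, symmetry gives $|c'^\top\Phi_t^jw|\le\sigma_{\mathbb W_j}((\Phi_t^j)^\top c')$. These bounds do not depend on $w$, and by (3) their sum over $t$ is at most one. Since $\rho^t\le\mathrm e$ for $t<h$, it follows that
$$\sum_l\sigma_{\mathbb W_j}(\Phi_l^\top c)\le\mathrm e\;\mathbf E'\max_{t<h}\sum_l\rho^{-l}|\zeta_l^\top\zeta_t'| .$$
Splitting the sum at $l=h$ shows that $\sum_l\rho^{-2l}/(l+1)\le2+\ln h$. The Cauchy–Schwarz inequality and Proposition 11 now give (12). ∎

## 6. Worst-case examples

### 6.1 A common subsystem

Both examples use a subsystem that must cancel each disturbance at once, and has a choice of actuators for doing so. Each choice loads some delay lines.

The data are a matrix $Q$ with $p$ rows, a finite index set $Y$, vectors $g_{y,l}$ with entries in $\{0,\pm1\}$ for $y\in Y$ and $l\in[d]$, and a number $\varepsilon>0$. The state is $e=(a,r,s)$, with $a,r\in\mathbb R^p$, so $n=2p+d|Y|$. The input is $f=(u,v)$, with $v=(v^a,v^r,v^s)\in\mathbb R^n$. The dynamics are
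$$\begin{aligned}a^+&=w+v^a,\\ r^+&=a-Qu+v^r,\\ s_{y,l}^+&=s_{y,l-1}+g_{y,l}^\top u+v^s_{y,l},\qquad s_{y,0}\equiv0.\end{aligned}\tag{13}$$
The subspace $\mathbb S$ consists of the $a$ coordinates. The constraints are the boxes
$$\|a\|_\infty\le\|Q\|_{\infty\to\infty},\qquad\|s\|_\infty,\|u\|_\infty\le1,\qquad\|r\|_\infty,\|v\|_\infty\le\varepsilon .$$
The input $v$ makes the subsystem controllable, so Assumption 1 holds.

**Proposition 13.**

*(i) Let $J$ be a set of coordinates of $u$ such that $Q$ is injective on $\mathbb R^J$. Suppose that, for each $y$, the vectors $g_{y,1},\dots,g_{y,d}$ have between them at most one non-zero entry in $J$. Then $\eta_h(Q[-1,1]^J)\le1$ for every $h\ge n$.*

*(ii) If a trajectory of (13) keeps $(e,f)$ in $\gamma\mathbb Z$, then for all $k\ge1$ and $y\in Y$,*
$$\|Qu(k)-w(k-1)\|_\infty\le3\gamma\varepsilon,\qquad\sum_{l=1}^dg_{y,l}^\top u(l)\le\gamma(1+d\varepsilon). \tag{14}$$

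*Proof.* For (i), respond to the state $(Q\xi,0,0)$, where $\xi\in\mathbb R^J$, with $u=\xi$ and $v=0$, followed by zero inputs. Use zero inputs on a complementary subspace. This defines a response that vanishes from lag $d+1$ on, and $d+1\le n$. For $\xi\in[-1,1]^J$, the state $r$ stays zero. Each delay line is loaded in at most one position, independent of $\xi$, with a value of modulus at most one. Hence each coordinate of $(e,f)$ is affected at no more than one lag, and satisfies its constraint there.

For (ii), the first inequality follows from the equations for $a(k)$ and $r(k+1)$. The sum in the second differs from $s_{y,d}(d+1)$ by $d$ components of past inputs $v$. ∎

Each set $Q[-1,1]^J$ is the coupling set of a neighbour with box constraints. Given one neighbour for each $J$ considered, a positive multiple of each set has the form (2), and is a summand of the full coupling set. All levels are homogeneous, so the ratios below persist when the coupling is made arbitrarily weak.

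### 6.2 Linear laws

**Theorem 14.** *Let $p\ge64$ be a power of four. There is a subsystem with box constraints and $n=2p+8p^{3/2}$, satisfying Assumption 1, and there are $2\sqrt p$ admissible sets $\mathbb W_i$ with the following properties. Each has $\eta_h(\mathbb W_i)\le1$ for all $h\ge n$. Every linear law, of any horizon, satisfies*
$$\max_i\eta(\Phi,\mathbb W_i)>\tfrac12\,p^{3/4}\ge\tfrac16\sqrt n .$$

*Proof.* Let $d=2\sqrt p\ge16$, and let $H$ be the Sylvester–Hadamard matrix of order $d$, with columns $H_j$. It is symmetric, has entries $\pm1$, and satisfies $H^2=dI$ and $\operatorname{tr}H=0$.

*The subsystem.* Regard $u$ as a $d\times d$ matrix, with the trace inner product, and define the orthogonal map $Uu=d^{-1/2}u^\top H$. Then $U^2u=HuH/d$ and $U^4=I$. Also
$$\operatorname{tr}U=\operatorname{tr}U^3=d^{-1/2}\operatorname{tr}H=0,\qquad\operatorname{tr}U^2=(\operatorname{tr}H)^2/d=0 .$$
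Thus $Q=\frac14(I+U+U^2+U^3)$ is an orthogonal projection of rank $d^2/4=p$. We identify its range with $\mathbb R^p$. Since $QU=Q$,
$$w_{ij}:=Q(\mathbf e_iH_j^\top)=\sqrt d\;Q(\mathbf e_j\mathbf e_i^\top). \tag{15}$$
In words, sign pattern $j$ on row $i$ has the same effect as $\sqrt d$ times entry $i$ of row $j$.

Take $Y=[d]^2$. For $y=(i,k)$, let $g_{y,j}$ be the functional $u\mapsto H_{jk}u_{ji}$. This gives $n=2p+d^3$, as stated.

*The sets.* Let $J_i$ consist of the off-diagonal entries of row $i$, and put $\mathbb W_i=Q[-1,1]^{J_i}$. Write $\theta=1-d^{-1/2}$. If $u=\mathbf e_i\xi^\top$ with $\xi_i=0$, then $\langle u,Uu\rangle=\langle u,U^3u\rangle=0$, and so
$$4\langle u,Qu\rangle=|\xi|^2+H_{ii}\,\xi^\top H\xi/d\ge\theta|\xi|^2 .$$
Hence $Q$ is injective on $\mathbb R^{J_i}$. Each delay line reads only one entry of each row. Proposition 13(i) therefore gives $\eta_h(\mathbb W_i)\le1$.

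By (15) with $j=i$, the map $\xi\mapsto Q(\mathbf e_i\xi^\top)$ annihilates $\sqrt d\,\mathbf e_i-H_i$. So $w_{ij}=Q(\mathbf e_i\xi^\top)$ for
$$\xi=H_j-H_{ij}\,\frac{\sqrt d\,\mathbf e_i-H_i}{\sqrt d-H_{ii}} .$$
This vector has $\xi_i=0$ and $\|\xi\|_\infty\le1+1/(\sqrt d-1)=1/\theta$. Hence $\theta w_{ij}\in\mathbb W_i$ for all $j$.

*The bound.* Suppose a linear law has level at most $\gamma<\infty$ on every $\mathbb W_i$. Let $T$ be its map from $w(0)\in\mathbb S$ to $u(1)$. For each $y=(i,k)$, apply the disturbances
$$w(j-1)=\theta H_{jk}w_{ij}\in\mathbb W_i,\qquad j\in[d],$$
and write down the second inequality of (14) for this $y$.

Average over $k$. The rows of $H$ are orthogonal, so the contribution of $w(j'-1)$ to $u(j)$ cancels unless $j'=j$. Averaging over $i$ as well, and using (15), leaves
$$\gamma(1+d\varepsilon)\ge\frac\theta d\sum_{i,j}\langle\mathbf e_j\mathbf e_i^\top,Tw_{ij}\rangle=\frac{\theta}{\sqrt d}\operatorname{tr}(TQ).$$
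The vectors $\theta w_{ij}$ span $\mathbb R^p$, and each is a possible value of $w(0)$. The first inequality of (14) thus gives $|\operatorname{tr}(QT)-p|\le C_d\gamma\varepsilon$, where $C_d$ depends only on $d$. Therefore
$$\gamma\big(1+(d+C_d)\varepsilon\big)\ge\frac{\theta p}{\sqrt d}=\frac{\theta}{\sqrt2}\,p^{3/4}.$$
Since $\theta/\sqrt2>0.53$, a sufficiently small $\varepsilon$, independent of the law, gives $\gamma>p^{3/4}/2$. Finally, $n\le9p^{3/2}$. ∎

**Remark 15.** The two upper bounds of Section 5 are sharp together. Let $p\ge64$ and $n\ge\max\{p,4608\}$. Apply Theorem 14 with the largest power of four not exceeding $\min\{p,(n/9)^{2/3}\}$. Append decoupled, directly actuated states, and enlarge $\mathbb S$, to reach dimensions $n$ and $p$. Every linear law then loses at least $\frac1{17}\min\{p^{3/4},\sqrt n\}$.

### 6.3 Arbitrary laws

Theorem 14 limits the scalings that a common choice of matrices can certify. The law applied inside an RCI set may, however, be nonlinear, as is the minimal selection map used in the nested scheme. The next example covers every law. It adapts the familiar lower bound for set cover in which a random set is revealed one element at a time (compare Alon et al., 2009; Jia et al., 2005).

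**Theorem 16.** *Let $p=d^2$ with $d\ge2$ an integer. There is a subsystem with box constraints and $n=2p+d^{d+1}$, satisfying Assumption 1, and a finite family of admissible sets with $\eta_h\le1$ for all $h\ge n$, such that every law has level greater than $0.63\sqrt p$ on some member of the family.*

*Proof.* Index the coordinates of $\mathbb R^p$ by $[d]^2$. The input $u$ has coordinates $u_{\nu,l}$, for $\nu\in[d]^d$ and $l\in[d]$, and
$$Qu=\sum_{\nu,l}u_{\nu,l}\,\mathbf e_{(l,\nu_l)} .$$
Take $Y=[d]^d$. For $\tau\in Y$, let $g_{\tau,l}^\top u$ be the sum of $u_{\nu,l}$ over those $\nu$ whose last agreement with $\tau$ is at position $l$.

The coordinate set $\{(\nu,l):l\in[d]\}$ satisfies the conditions of Proposition 13(i). So each set $\mathbb W_\nu=\bigoplus_l[-1,1]\,\mathbf e_{(l,\nu_l)}$ has $\eta_h(\mathbb W_\nu)\le1$.

Suppose a law has level at most $\gamma<\infty$ on all of these sets. Draw $\tau$ uniformly from $Y$, and apply $w(l-1)=\mathbf e_{(l,\tau_l)}\in\mathbb W_\tau$ for $l\in[d]$. The input $u(l)$ depends only on $\tau_1,\dots,\tau_l$. Given these values, any fixed $\nu$ disagrees with $\tau$ at all later positions with probability $(1-1/d)^{d-l}$. Hence
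$$\mathbf E\big[g_{\tau,l}^\top u(l)\,\big|\,\tau_1,\dots,\tau_l\big]=(1-1/d)^{d-l}\,(Qu(l))_{(l,\tau_l)}\ge(1-1/d)^{d-l}(1-3\gamma\varepsilon).$$
Sum over $l$, take expectations, and use the second inequality of (14):
$$\gamma(1+4d\varepsilon)\ge d\big(1-(1-1/d)^d\big)>0.632\,d .$$
A sufficiently small $\varepsilon$ completes the proof. ∎

Table 1 collects the results.

*Table 1. Worst-case ratio $\eta(\pi,\mathbb W)/\eta_h(\mathbb W)$ for the best single law, over symmetric disturbance sets. Lower bounds are for the dimensions in Theorems 14 and 16.*

| Laws | Parameter | Lower bound | Upper bound |
|---|---|---|---|
| Linear | coupling dimension $p$ | $p^{3/4}/2$ | $p^{3/4}$ |
| Linear, longer horizon allowed | state dimension $n$ | $\sqrt n/6$ | $6(2+\ln h)^{3/2}\sqrt n$ |
| Arbitrary | coupling dimension $p$ | $0.63\sqrt p$ | $25\sqrt p$ |

## 7. Conclusions

For symmetric couplings, the innermost law of nested distributed MPC can be chosen knowing only the subspace in which the neighbours act. In the worst case, the fraction of the constraints that it needs grows by a factor of order $p^{3/4}$ for linear laws, and of order $\sqrt p$ when layers are added on-line. Neither order can be improved, even for summands of a known coupling set. The fraction to be reserved still depends on the actual disturbance set; it is the law that does not.

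These results concern constraint satisfaction for the error dynamics, and we have not addressed stability of the interconnected closed loop. It remains open whether the laws can be computed efficiently, whether the logarithm in Theorem 12 is needed, and whether the bound of Theorem 16 holds with polynomially many states and general convex constraints.
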